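# Guaranteed Outliers Under Interval Uncertainty: Exactly How Far the Narrowed Intervals Can Be Narrowed

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard test declares a value to be an outlier when it lies outside $[E-k_0\sigma,\,E+k_0\sigma]$, where $E$ and $\sigma$ are the mean and the standard deviation of $n$ normal values. If the normal values are known only up to intervals, then computing the extreme bounds of this test is NP-hard. Kreinovich, Longpré, Patangay, Ferson, and Ginzburg showed that quadratic time suffices when certain "narrowed" intervals $[c_i-d_i,\,c_i+d_i]$ are pairwise disjoint.

For every fixed rational $k_0>1$, we determine how far this condition can be relaxed. Quadratic time still suffices if the intervals become disjoint after a further narrowing by the factor $\sqrt5-2\approx0.236$. For every smaller fixed factor, the problem is NP-hard.

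This threshold is one point of a curve. For fixed $a,b\ge0$, consider the data for which $|c_i-c_j|\ge a|d_i-d_j|+b\min(d_i,d_j)$ for all $i\ne j$. The case $a\ge1$ is known to be feasible. For $a<1$, we prove that the problem is solvable in quadratic time if $b\ge(1-a)^2/(1+a)$, and is (weakly) NP-hard otherwise. The same results hold for the upper bound on the variance.

## 1 Introduction

**The $k_0$-sigma test.** Medical screening and structural testing both require us to recognize abnormal measurements. A common procedure starts with values $x_1,\dots,x_n$ recorded under normal conditions and computes
$$E=\frac1n\sum_{i=1}^n x_i,\qquad M=\frac1n\sum_{i=1}^n x_i^2,\qquad V=M-E^2,\qquad \sigma=\sqrt V.$$
A new value is flagged if it is below $L=E-k_0\sigma$ or above $U=E+k_0\sigma$. Throughout the paper, $k_0>1$ is a fixed rational number.

**Guaranteed outliers.** Suppose that we know only intervals $[\underline x_i,\overline x_i]=[c_i-\Delta_i,\,c_i+\Delta_i]$ containing the values $x_i$. Let $\underline L$ be the smallest possible value of $L$, and let $\overline U$ and $\overline V$ be the largest possible values of $U$ and $V$. A value $x$ is a *guaranteed outlier* if $x<\underline L$ or $x>\overline U$.

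Following [10], we put
$$\alpha\stackrel{\rm def}{=}\frac1{k_0},\qquad \kappa\stackrel{\rm def}{=}1+\alpha^2,\qquad d_i\stackrel{\rm def}{=}\frac{\kappa}{n}\,\Delta_i,$$
and we call $[c_i-d_i,\,c_i+d_i]$ the $i$-th *narrowed interval*. For $\theta\ge0$, we call $[c_i-\theta d_i,\,c_i+\theta d_i]$ the $i$-th *$\theta$-narrowed interval*. In all statements about $\overline V$, these definitions are used with $\alpha=0$.

**Earlier work.** Computing $\overline V$ is NP-hard [8]. Kreinovich, Longpré, Patangay, Ferson, and Ginzburg [10] proved that computing $\overline U$ and $\underline L$ is NP-hard as well. Efficient algorithms are known under each of the following conditions:

- *Disjointness:* no two narrowed intervals intersect [10, Theorem 4.2].
- *Bounded overlap:* for a fixed $C$, each point belongs to at most $C$ narrowed intervals [10, Theorem 4.3].
- *No-subset condition:* $|c_i-c_j|\ge|d_i-d_j|$ for all $i,j$. This relaxation of disjointness is due to Dantsin et al., in [5] for $\overline V$ and in [6] for $\overline U$ and $\underline L$.

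For the variance, a single algorithm covering all three cases appears in [1]. Černý, Rada, and Sokol [3] reduced the time for bounded overlap to $O(n\log n+2^Cn)$ and analyzed random inputs. Further cases, such as data that split into a fixed number of no-subset families, are surveyed in [11].

**The question.** The factor $\kappa/n$ comes from asking whether $U$ can be increased by changing a single $x_i$. This does not tell us whether the factor marks the point at which the problem becomes difficult. Would a smaller factor do?

We answer this question for a family of conditions. For fixed $a,b\ge0$, we call the data *$(a,b)$-separated* if
$$|c_i-c_j|\ \ge\ a\,|d_i-d_j|+b\,\min(d_i,d_j)\qquad\text{for all } i\ne j. \tag{1}$$
Every linear form in $\max(d_i,d_j)$ and $\min(d_i,d_j)$ that is always non-negative can be written as such a right-hand side. The no-subset condition is the case $(a,b)=(1,0)$. Disjointness of the $\theta$-narrowed intervals is the strict form of the case $(\theta,2\theta)$.

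The data covered by $a\ge1$ satisfy the no-subset condition. We show that for $a<1$, the boundary between quadratic time and NP-hardness is the curve
$$b=\beta(a)\stackrel{\rm def}{=}\frac{(1-a)^2}{1+a},$$
and that the curve itself lies on the feasible side.

**Ideas taken from elsewhere.** We use three ideas of [10]: the point $E-\alpha\sigma$, the division of the line into zones, and the use of exactly known values in the hardness proof. Our replacement of $U$ by a parametric quadratic function is in the spirit of Dinkelbach [7]. Pruned lists of partial solutions are classical for knapsack problems [12]. Forcing choices by means of numbers of very different magnitudes is standard in subset sum reductions [4].

## 2 Detecting Guaranteed Outliers On and Above the Curve

Let $0\le a<1$ and $K\stackrel{\rm def}{=}3/(1-a)$. Indices with $d_i=0$ involve no choice. Given a point $p$, we call an index $i$ with $d_i>0$

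- *far* if $|c_i-p|>d_i$;
- *central* if $|c_i-p|\le a d_i$;
- *right* if $a d_i<c_i-p\le d_i$;
- *left* if $a d_i<p-c_i\le d_i$.

Right and left indices are called *side indices*. For a non-central index, the *outer* endpoint is $\overline x_i$ if $c_i>p$, and $\underline x_i$ if $c_i<p$. The other endpoint is the *inner* one.

For a set $O$ of side indices, let $W_+(O)$ and $W_-(O)$ be the sums of $d_i$ over its right and its left indices. Suppose that two such sets differ on a given side. Among the indices of that side at which they differ, take the one whose midpoint is farthest from $p$. The set containing this index is said to *lead* on that side.

The following algorithm $\mathcal A_a$ maximizes $J\stackrel{\rm def}{=}\sigma+\alpha E$.

- Sort the points $c_i\pm d_i$ and $c_i\pm ad_i$. The *zones* are these points themselves and the open intervals into which they cut the line. Also sort the indices by non-increasing $d_i$.
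- In each zone, choose a point $p$ and classify the indices. Give each far index its outer endpoint. For each assignment of endpoints to the central indices, perform one *run*.
- A run maintains a list of *candidates*. A candidate is a set $O$ of side indices. It represents the vertex at which the indices in $O$ have their outer endpoints and all other side indices have their inner endpoints. Initially, the only candidate is $\emptyset$.
- Process the side indices $j$ in the sorted order, abandoning the run if its list becomes empty. For each $j$, put $\delta=d_j$ and do the following:
  - *Branching.* Replace each candidate $O$ by the two candidates $O$ and $O\cup\{j\}$. Let $\widehat v$ be the largest value of $J$ in the new list.
  - *Window test.* Delete each candidate for which $|\kappa E-\alpha\widehat v-p|>6K\delta$.
  - *Pair test.* While the list has two candidates whose values of $W_+-W_-$ differ by less than $\delta/K$, delete one of them as follows. If one of the two leads on neither side, delete it. Otherwise, name them so that $O'$ leads on the right and $O$ leads on the left. Delete $O$ if $W_+(O')-W_+(O)\le\delta/3$, and delete $O'$ if not.
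- Return the largest value $\overline J$ of $J$ in the final lists of all runs.

We then have $\overline U=k_0\overline J$. For $\alpha=0$, we have $\overline V=\overline J^{\,2}$. To obtain $\underline L$, we reflect all intervals about $0$, compute $\overline U$, and change its sign. Reflection preserves (1).

**Theorem 2.1.** *Fix $0\le a<1$ and $b\ge\beta(a)$. For all $(a,b)$-separated data, the algorithm $\mathcal A_a$ computes $\overline U$, $\underline L$, and $\overline V$ in $O(n^2)$ steps.*

(The proofs are collected in Section 6.)

*Comments.*

- A step is an arithmetic operation, a comparison, or a square root. For rational data and algebraic $a$, the bit complexity of finding an optimal vertex is polynomial too: each test involves sums of input terms and at most two square roots.
- The constant in $O(n^2)$ depends only on $a$. Our bound on it grows rapidly as $a\to1$.
- The theorem covers data that violate all three conditions listed in the Introduction. For example, let $d_i=4^i$ and $c_i=4^i/2$. The narrowed intervals form one strictly nested chain, so they share a point and cannot be split into fewer than $n$ no-subset families. Yet these data are $(0.3,\,0.6)$-separated, and $\beta(0.3)<0.6$.
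- The new classes do not contain the no-subset class. That class is the endpoint $(1,0)$ of the same curve.

## 3 Below the Curve, Detecting Guaranteed Outliers Is NP-Hard

Unless P = NP, no further pair $(a,b)$ with $a<1$ can be added to Theorem 2.1.

**Theorem 3.1.** *Fix $0\le a<1$ and $0\le b<\beta(a)$. For $(a,b)$-separated rational data, computing each of $\overline U$, $\underline L$, and $\overline V$ is NP-hard, and deciding whether a given rational number is a guaranteed outlier is coNP-hard. This remains true if all the inequalities (1) are strict and no point belongs to more than two $a$-narrowed intervals.*

*Comments.*

- The reduction turns a subset sum instance with $m$ numbers into $O(m)$ intervals. Under the Exponential Time Hypothesis, subset sum cannot be solved in time $2^{o(m)}$ times a polynomial in the input length; this follows from the sparsification lemma [9] and the reduction in [4]. So, under this hypothesis, the same bound with $2^{o(n)}$ is impossible everywhere below the curve.
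- The reduction uses widths of exponentially different magnitudes, so it proves weak NP-hardness. For $\overline V$, a pseudopolynomial algorithm is known; see [2] and the discussion in [3].

## 4 How Far Can the Known Conditions Be Relaxed?

We can now return to the three known conditions. Disjointness can be relaxed by a factor of slightly more than four.

**Theorem 4.1.** *Fix $\theta\ge0$, and consider data whose $\theta$-narrowed intervals are pairwise disjoint. If $\theta\ge\sqrt5-2$, then $\overline U$, $\underline L$, and $\overline V$ can be computed in quadratic time. If $\theta<\sqrt5-2$, then computing each of them is NP-hard.*

In the other two conditions, the factor $\kappa/n$ is already optimal.

**Theorem 4.2.** *For every fixed $0\le\theta<1$, computing each of $\overline U$, $\underline L$, and $\overline V$ is NP-hard even for data with both of the following properties:*

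- *no point belongs to more than two $\theta$-narrowed intervals;*
- *no $\theta$-narrowed interval is contained in another one.*

The curve also gives two simple new criteria with optimal constants.

**Theorem 4.3.** *The values $\overline U$, $\underline L$, and $\overline V$ can be computed in quadratic time under each of the following conditions:*

- *$|c_i-c_j|\ge\min(d_i,d_j)$ for all $i\ne j$;*
- *$|c_i-c_j|\ge\frac13\max(d_i,d_j)$ for all $i\ne j$.*

*In either condition, multiplying the right-hand side by a fixed constant from $[0,1)$ makes these problems NP-hard.*

## 5 Conclusions

To detect guaranteed outliers, we need the exact bounds $\underline L$ and $\overline U$. These bounds were known to be easy to compute when the measured values are sufficiently separated relative to their accuracies.

We have determined how much separation is needed within the family (1). Quadratic time suffices if $a\ge1$ or $b\ge(1-a)^2/(1+a)$, and all other cases are NP-hard. In particular, the narrowing factor in the disjointness condition of [10] can be multiplied by $\sqrt5-2$. Unless P = NP, it cannot be multiplied by any smaller constant, and the factors in the bounded overlap condition (for $C\ge2$) and in the no-subset condition cannot be multiplied by any constant below $1$.

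## 6 Proofs

**Common notation.** By the remarks preceding Theorem 2.1, it suffices to study $J=\sigma+\alpha E$ for $0\le\alpha<1$. This function is convex, so it attains its maximum at a vertex of the box. We encode vertices by $z\in\{0,1\}^n$, where $z_i=1$ means $x_i=\overline x_i$.

Put $A(h)=\sum_i h_id_i$. For two vertices $z$ and $z+h$, we have
$$\kappa E(z+h)-\kappa E(z)=2A(h),\qquad \kappa M(z+h)-\kappa M(z)=4\sum_i h_id_ic_i. \tag{2}$$
For a real number $v$, put $Q_v=V-(v-\alpha E)^2$. Expanding both sides shows that
$$\kappa Q_v=\kappa M-(\kappa E-\alpha v)^2-v^2. \tag{3}$$

**Proof of Theorem 2.1.** We may assume that $b=\beta(a)$. Since $b>0$, the indices with $d_i>0$ have distinct midpoints. Fix an optimal vertex $z^*$, and put
$$v=J(z^*),\qquad \mu=\kappa E(z^*)-\alpha v,\qquad r_i=|c_i-\mu|,\qquad G(h)=\sum_i h_id_i(c_i-\mu).$$
Thus, $\mu$ is the value of $E-\alpha\sigma$ at $z^*$.

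*Step 1: an exchange inequality.* At every vertex, $0\le\sigma\le v-\alpha E$. So $Q_v\le0$ at every vertex, with equality at $z^*$. By (2) and (3), every vertex $z^*+h$ therefore satisfies
$$\kappa Q_v(z^*+h)=4\bigl(G(h)-A(h)^2\bigr)\le0. \tag{4}$$
Changing one coordinate with $d_i>0$ gives
$$z_i^*=0\ \Rightarrow\ c_i-\mu\le d_i,\qquad z_i^*=1\ \Rightarrow\ c_i-\mu\ge-d_i. \tag{5}$$

The classification of indices is the same for all points of a zone. In Steps 2–5, we consider the zone containing $\mu$ and the run whose central endpoints agree with $z^*$. By (5), its far endpoints agree with $z^*$ too. Let $O^*$ be the set of side indices that have their outer endpoints in $z^*$.

If we pass from $O^*$ to another set of side indices, then each added index contributes $d_ir_i$ to $G$, and each removed index contributes $-d_ir_i$. The value of $A$ is the change in $W_+-W_-$.

*Step 2: the geometry of one side.* Write $i\prec j$ if $i$ and $j$ are side indices on the same side and $r_i<r_j$. Put $\rho=(1-a)^2/2$. We claim that
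$$i\prec j\ \Rightarrow\ d_i<\frac{2}{1+a}\,d_j, \tag{6}$$
and that every side index $j$ satisfies
$$r_j\ \ge\ ad_j+\rho\sum_{i\prec j}d_i. \tag{7}$$

For a side index, put $e_i=r_i-ad_i$, so that $0<e_i\le(1-a)d_i$. Let $i\prec j$. If $d_i\le d_j$, then (6) is clear, and (1) gives $e_j-e_i\ge bd_i$. If $d_i>d_j$, then (1) gives
$$(1-a)d_j>e_j-e_i\ge2a(d_i-d_j)+bd_j.$$
Since $1-a-b=2a(1-a)/(1+a)$, this is impossible for $a=0$. For $a>0$, it yields $d_i-d_j<\frac{1-a}{1+a}d_j$, which is (6).

In both cases, using (6), we obtain
$$e_j-e_i\ge b\min(d_i,d_j)\ge b\,\frac{1+a}2\,d_i=\rho d_i.$$
Summing over consecutive indices of one side proves (7).

*Step 3: the structure of an optimum.* We claim that
$$\sum_{i\in O^*,\ i\prec j}d_i<\frac23\,d_j\qquad\text{for every side index } j\notin O^*. \tag{8}$$
By rescaling, we may assume that $d_j=1$, and hence $r_j\le1$. Let $H=\{i\in O^*: i\prec j\}$, and write $d(S)=\sum_{i\in S}d_i$. We may assume that $H\neq\emptyset$.

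Take a nonempty set $S\subseteq H$, and put $D=d(S)$. Add $j$ to $O^*$ and remove $S$. By (4), we have $r_j-\sum_{i\in S}d_ir_i\le(1-D)^2$, that is,
$$(1-D)\,r_j+\sum_{i\in S}d_i(r_j-r_i)\le(1-D)^2. \tag{9}$$

Suppose first that some $i\in H$ has $d_i\ge1$, and take $S=\{i\}$. By (1) and $r_j\le1$, the left-hand side of (9) minus its right-hand side is at least
$$-(D-1)+D\bigl(a(D-1)+b\bigr)-(D-1)^2=D\bigl(b-(1-a)(D-1)\bigr).$$
By (6), $D-1<(1-a)/(1+a)$, so this quantity is positive. This contradicts (9). Thus, $d_i<1$ for all $i\in H$.

The sum in (9) is positive. Therefore, for every nonempty $S\subseteq H$,
$$d(S)\le1\ \Rightarrow\ r_j<1-d(S). \tag{10}$$
On the other hand, $a+\rho=(1+a^2)/2\ge1/2$, so (7) gives
$$r_j\ge\tfrac12\min\bigl(1,d(H)\bigr). \tag{11}$$

If $d(H)>1$, then $H$ has a subset $S$ with $1/2\le d(S)\le1$. Indeed, either one element has weight at least $1/2$, or we can add elements until the total first reaches $1/2$. For this subset, (10) contradicts (11).

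Hence $d(H)\le1$. Now (10) and (11) give $d(H)/2<1-d(H)$, which proves (8).

*Step 4: the window test is safe.* Call a candidate *true* if it is the intersection of $O^*$ with the set of processed indices. The initial candidate is true, and branching produces a true candidate from a true one. We show that neither test deletes it.

Let $z^*+h$ be the vertex of the true candidate just after branching. All unprocessed side indices have $r_i\le d_i\le\delta$. Applying (7) to the farthest unprocessed index of one side, we see that the sum of the unprocessed $d_i$ on that side is at most
$$\delta+\frac{(1-a)\delta}{\rho}\le K\delta.$$
The vector $h$ is supported on the unprocessed side indices. It is non-positive on the right and non-negative on the left. Hence $|A(h)|\le K\delta$ and $|G(h)|\le2K\delta^2$.

At this vertex, $v-\alpha E\ge\sigma\ge0$. Using (4), $\kappa\ge1$, and $K\ge3$, we get
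$$(v-J)^2\le(v-\alpha E)^2-\sigma^2=-Q_v\le4(K^2+2K)\delta^2\le9K^2\delta^2.$$
Since $J\le\widehat v\le v$, it follows that $0\le v-\widehat v\le3K\delta$.

Let $j$ be the current index. Both $p$ and $\mu$ lie on the same side of $c_j$, within distance $\delta$ of it, so $|p-\mu|\le\delta$. Consequently,
$$|\kappa E-\alpha\widehat v-p|=|2A(h)+\alpha(v-\widehat v)+\mu-p|\le(5K+1)\delta\le6K\delta.$$
So the true candidate passes the window test.

*Step 5: the pair test is safe.* Let $X$ be the true candidate, and let $X'$ be another candidate. Let $h$ be the change of $z^*$ that replaces $X$ by $X'$ on the processed indices and leaves the other indices unchanged.

Suppose that $X'$ leads on some side, and let $j$ be the farthest index of that side at which they differ. Then $j\notin O^*$ and $d_j\ge\delta$. Every index $i\in X\setminus X'$ of that side satisfies $i\in O^*$ and $i\prec j$. So (8) gives, for that side,
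$$W_\pm(X')-W_\pm(X)>d_j/3\ge\delta/3. \tag{12}$$
It also shows that the contribution of that side to $G(h)$ is at least
$$d_jr_j-\tfrac23d_jr_j\ge\delta r_j/3. \tag{13}$$

Now suppose that the pair test is applied to $X$ and $X'$. Then $|A(h)|<\delta/K\le\delta/3$. We first show that $X$ must lead on some side. Otherwise, there are two cases.

- The sets differ on one side only, and $X'$ leads there. Then (12) gives $|A(h)|>\delta/3$, a contradiction.
- The set $X'$ leads on both sides, at indices $i$ and $j$. Then $r_i+r_j=|c_i-c_j|\ge b\delta$. By (13),
$$G(h)\ge\frac{b\delta^2}3\ge\frac{\delta^2}{K^2}>A(h)^2,$$
which contradicts (4).

It remains to consider a pair named as in the algorithm, with $O'$ leading on the right and $O$ leading on the left.

- If $W_+(O')-W_+(O)\le\delta/3$, then $O$ is not true, by (12).
- Otherwise, since the two values of $W_+-W_-$ differ by less than $\delta/3$, we have $W_-(O')-W_-(O)>0$. Then $O'$ is not true, by (12) for the left side.

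Thus, the true candidate is never deleted, and the final list of this run contains $O^*$. All candidates of all runs represent vertices of the box, so the algorithm returns the maximum of $J$.

*Step 6: the number of steps.* There are $O(n)$ zones. We first bound the number of central indices in a zone.

Let $l$ be a central index with the smallest $d_l$. Suppose that $m_+$ central midpoints lie to the right of $c_l$, and $m_-$ lie to the left. By (1), when we pass from one central midpoint to the next larger one, both $c_i-ad_i$ and $c_i+ad_i$ increase by at least $bd_l$. All central $a$-narrowed intervals contain $p$, so
$$c_l-ad_l+m_+bd_l\le p\le c_l+ad_l-m_-bd_l.$$
Hence $m_++m_-\le2a/b$, and each zone has at most $2^{1+2a/b}$ runs.

In any run, after the two tests, the values of $\kappa E$ in the list lie in an interval of length $12K\delta$. By (2), any two of them differ by at least $2\delta/K$. So the list has at most $1+6K^2$ members, and at most twice as many after branching.

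With each candidate, we store $E$, $M$, $W_+$, $W_-$, and a pointer to its parent. With each pair of candidates and each side, we store the farthest index at which they differ and the candidate that contains it. Branching changes only one index, so each record is updated in constant time.

Each run therefore takes $O(n)$ steps, including initialization, and the total is $O(n^2)$. This completes the proof.

**The known case $a\ge1$.** For completeness, we derive this result of [5, 6] from (4) and (5), which hold for all data. Sort the midpoints increasingly, and suppose first that $|c_i-c_j|>|d_i-d_j|$ for all $i\neq j$.

Suppose that $z_i^*=1$ and $z_j^*=0$ for some $i<j$ with $d_i,d_j>0$. By symmetry, assume that $d_j\ge d_i$. Changing both coordinates gives
$$G-A^2=d_j(c_j-c_i)+(d_j-d_i)(c_i-\mu)-(d_j-d_i)^2>0,$$
because $c_j-c_i>d_j-d_i$ and $c_i-\mu\ge-d_i$. This contradicts (4).

So one of the $n+1$ vertices $(0,\dots,0,1,\dots,1)$ is optimal. The non-strict case follows by replacing $c_i$ with $c_i+i\varepsilon$ and letting $\varepsilon\downarrow0$. Sorting and evaluating these vertices takes $O(n\log n)$ steps.

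**Proof of Theorem 3.1.** We use the NP-complete subset sum problem [4]: given positive integers $s_1,\dots,s_m$ and a positive integer $s\le S\stackrel{\rm def}{=}\sum_j s_j$, decide whether some of the $s_j$ add up to $s$.

*Step 1: a block of three intervals.* Since $\beta$ is continuous, we can fix rational numbers $t\in(a,1)$ and $\tau\in(0,1)$ with $\tau t>a$ and $\tau\beta(t)>b$. Define
$$(d_1^0,d_2^0,d_3^0)=(2,\ 1+t,\ 1-t),\qquad (c_1^0,c_2^0,c_3^0)=\tau\cdot(2t,\ 1+t,\ t-1).$$

These three pairs $(c^0_i,d^0_i)$, together with the pair $(0,0)$, satisfy (1) with parameters $(\tau t,\tau\beta(t))$. For comparisons with $(0,0)$, this is the evident inequality $|c_i^0|\ge\tau t\,d_i^0$. For the index pairs $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$, it amounts to
$$\begin{aligned}
1-t&=t(1-t)+\beta(t)(1+t),\\
1+t&\ge t(1+t)+\beta(t)(1-t),\\
2&\ge2t^2+\beta(t)(1-t).
\end{aligned}$$
The first line is the definition of $\beta$, and the other two follow from $\beta(t)\le1$. The four half-widths are distinct, so all these pairs satisfy (1) *strictly* with parameters $(a,b)$.

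For a pattern $y\in\{0,1\}^3$, put
$$f(y)=\sum_{i=1}^3 y_id_i^0-2,\qquad g(y)=\sum_{i=1}^3 y_id_i^0c_i^0-4t\tau.$$
Complementing $y$ changes the signs of both $f$ and $g$, so the following table determines all their values.

| $y$ | $f(y)$ | $g(y)$ |
|---|---|---|
| $100$ | $0$ | $0$ |
| $110$ | $1+t$ | $\tau(1+t)^2$ |
| $101$ | $1-t$ | $-\tau(1-t)^2$ |
| $111$ | $2$ | $4t\tau$ |

Call the patterns $100$ and $011$ *good*. For them, $f=g=0$. Every other pattern has $g\le\tau f^2$ and $|f|\ge1-t$, and hence
$$g-f^2\le-\eta,\qquad\text{where }\eta\stackrel{\rm def}{=}(1-\tau)(1-t)^2>0. \tag{14}$$
For all patterns, $|f|\le2$ and $|g|\le4$.

*Step 2: combining $m$ blocks.* Let $\lambda\in(0,\eta/25]$ be a small rational constant, and put $\varepsilon=\lambda^{m+1}/S$. For $j=1,\dots,m$, block $j$ consists of the pairs
$$d_{j,1}=2\lambda^j+\varepsilon s_j,\qquad c_{j,1}=\frac{4t\tau\lambda^{2j}}{d_{j,1}},\qquad (c_{j,i},d_{j,i})=\lambda^j(c_i^0,d_i^0)\quad(i=2,3).$$
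Thus, $d_{j,i}c_{j,i}=\lambda^{2j}d_i^0c_i^0$ for all three values of $i$.

After division by $\lambda^j$, the numbers of block $j$ differ from those of Step 1 by at most $\lambda$, and the numbers of all later blocks differ from $0$ by at most $3\lambda$. The finitely many strict inequalities of Step 1 survive small perturbations. We can therefore fix $\lambda$, independently of the subset sum instance, so that all $3m$ pairs satisfy (1) strictly.

Since $|c_i^0|>ad_i^0$, we can also require that the $a$-narrowed intervals of block $j$ avoid $[-6\lambda^{j+1},6\lambda^{j+1}]$. This interval contains the $a$-narrowed intervals of all later blocks. Within one block, two of these intervals lie to the right of $0$ and one lies to the left. So no point belongs to more than two of them. Also, all the narrowed intervals lie in $[-1,1]$.

*Step 3: encoding subset sum.* Put
$$T=2\sum_{j=1}^m\lambda^j+\varepsilon s,\qquad B=4t\tau\sum_{j=1}^m\lambda^{2j}.$$
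For a vertex $z=(y^1,\dots,y^m)$, where $y^j$ is the pattern of block $j$, define
$$F(z)\stackrel{\rm def}{=}\sum_{j,i}y_i^jd_{j,i}c_{j,i}-B-\bigl(A(z)-T\bigr)^2.$$
Substitution gives
$$F(z)=\sum_j\lambda^{2j}g(y^j)-\Bigl(\sum_j\lambda^jf(y^j)+\varepsilon\Bigl(\sum_js_jy_1^j-s\Bigr)\Bigr)^2. \tag{15}$$

If all patterns are good, then $F(z)=-\varepsilon^2\bigl(\sum_js_jy_1^j-s\bigr)^2$. Every choice of the bits $y_1^j$ is realized by good patterns.

Otherwise, let $j$ be the first block whose pattern is not good. The first sum in (15) is at most $\lambda^{2j}(g(y^j)+4\lambda)$. The expression being squared equals $\lambda^j(f(y^j)+\xi)$, where
$$|\xi|\le\frac{2\lambda}{1-\lambda}+\lambda\le5\lambda.$$
Since $|f|\le2$, we have $(f+\xi)^2\ge f^2-20\lambda$. By (14),
$$F(z)\le\lambda^{2j}(-\eta+24\lambda)\le-\lambda^{2j+1}\le-\varepsilon^2.$$

We conclude that
$$\max_zF(z)=0\ \text{ if the instance is solvable},\qquad \max_zF(z)\le-\varepsilon^2\ \text{ if it is not}. \tag{16}$$

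*Step 4: the variance.* It remains to turn $F$ into the required statistic. In this step and the next, we add exactly known values, bringing the sample size to $n$. Each pair $(c,d)$ of Step 2 becomes the interval with midpoint $c$ and half-width $nd/\kappa$. The added values will be distinct and will lie outside $[-1,1]$. Therefore, (1) remains strict, and the bound on overlaps is preserved. Let $E_0$ and $M_0$ be the values of $E$ and $M$ at the vertex $z=0$.

For $\alpha=0$, take $n=3m+2$. Add two rational values, one above $1$ and one below $-1$, with their sum chosen so that $E_0=-2T$. By (2),
$$V(z)=4F(z)+4B+M_0.$$
By (16), computing $\overline V$ is NP-hard.

*Step 5: the outlier bounds.* For $\alpha=1/k_0$, take $n=12m+8$. Add the values
$$Y+1,\ Y+2,\ \dots,\ Y+\tfrac{3n}4,\qquad w,\qquad -w,$$
where $Y$ and $w$ will be chosen below. The mean $E_0$ does not depend on $w$, and it is an affine function of $Y$ with slope $3/4$.

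Put $v=(\kappa E_0+2T)/\alpha$. By (2), $\kappa E(z)-\alpha v=2(A(z)-T)$. So (2) and (3) give
$$\kappa Q_v(z)=4F(z)+\Gamma,\qquad\text{where }\Gamma\stackrel{\rm def}{=}4B+\kappa M_0-v^2. \tag{17}$$
We can write $\Gamma=\frac{2\kappa}n\bigl(w^2-P(Y)\bigr)$, where $P$ is a quadratic polynomial whose rational coefficients are computable in polynomial time. Since $k_0>1$ and $n\ge20$, its leading coefficient is
$$\frac n2\Bigl(\frac9{16}(1+k_0^2)-\frac34\Bigr)>\frac{3n}{16}>2.$$

Hence, in polynomial time, we can find an integer $Y\ge1$ for which $P(Y)>(Y+n)^2$ and $v>\alpha E(z)$ for all $z$. For the second requirement, note that
$$v-\alpha E(z)=\frac{E_0+2T}\alpha-\frac{2\alpha}\kappa A(z)$$
grows linearly with $Y$ and is smallest at $z=(1,\dots,1)$.

Next, bisection finds in polynomial time a rational $w>0$ with $0\le\Gamma<4\varepsilon^2$. Then $w>Y+n$, so the added values are indeed distinct and lie outside $[-1,1]$.

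Since $v-\alpha E(z)>0$, the inequality $J(z)\ge v$ is equivalent to $Q_v(z)\ge0$. By (16) and (17), $\overline U\ge k_0v$ if and only if the subset sum instance is solvable. So computing $\overline U$ is NP-hard, and reflection gives the same conclusion for $\underline L$.

Finally, $k_0v>E(z)\ge\underline L$. Thus, the rational number $k_0v$ is a guaranteed outlier exactly when the instance is unsolvable. This completes the proof.

**Proof of Theorem 4.1.** We have $\theta|d_i-d_j|+2\theta\min(d_i,d_j)=\theta(d_i+d_j)$. So the $\theta$-narrowed intervals are disjoint exactly when (1) holds strictly for $(a,b)=(\theta,2\theta)$.

For $0\le\theta<1$, the inequality $2\theta\ge\beta(\theta)$ is equivalent to $\theta^2+4\theta-1\ge0$, that is, to $\theta\ge\sqrt5-2$. For all $\theta\ge\sqrt5-2$, apply Theorem 2.1 with $a=\sqrt5-2$ and $b=2a$. For smaller $\theta$, apply Theorem 3.1 with $(a,b)=(\theta,2\theta)$.

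**Proof of Theorem 4.2.** Apply Theorem 3.1 with $(a,b)=(\theta,0)$. The strict inequality $|c_i-c_j|>\theta|d_i-d_j|$ says that neither of the two $\theta$-narrowed intervals contains the other.

**Proof of Theorem 4.3.** The right-hand side $\theta\min(d_i,d_j)$ corresponds to $(a,b)=(0,\theta)$, and $\beta(0)=1$. The right-hand side $\theta\max(d_i,d_j)$ corresponds to $(a,b)=(\theta,\theta)$, and $\theta\ge\beta(\theta)$ is equivalent to $\theta\ge1/3$. Both claims now follow from Theorems 2.1 and 3.1.
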